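# Graph coarsening with guarantees for every cut

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a graph be made by contraction before its cut structure is lost? Let $G$ be a connected weighted graph with vertex masses $\mu$, and let $\phi_k$ be its $k$-conductance. I show that $G$ can be partitioned into fewer than $2k$ connected sets such that every vertex set $S$ is matched by a union of parts $\tilde S$ with

$$\operatorname{cut}(\tilde S)+\phi_k\,\mu(S\triangle\tilde S)\le O(\log k)\operatorname{cut}(S).$$

The size and the loss are independent of the number of vertices $N$, and no edge is reweighted. The factor $\log k$ in this inequality is optimal, even if the number of parts may be any function of $k$. A randomized polynomial-time version loses a further factor of $O(\log N)$.

The construction has two more consequences. Some contraction with at most $4k$ vertices, carrying the inherited masses, preserves all of $\phi_2,\dots,\phi_k$ within $O(\log k)$. Also, every connected network with $k$ terminals has a single contraction minor with at most $2k$ vertices that preserves all minimum terminal cuts within $O(\log k)$.

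## 1 Introduction

Multi-level partitioners contract connected sets of vertices, cut the resulting small graph, and lift the answer back (Hendrickson and Leland, 1995; Karypis and Kumar, 1998). Lifting costs nothing, since a coarse cut is also a cut of the original graph, with the same weight. The danger is that contraction destroys the cut one was looking for.

Loukas (2018) studied this issue through *restricted spectral approximation*, which asks a coarsening to nearly fix the first eigenvectors of the Laplacian. Under that condition, he bounded the $k$-conductance of the coarse graph in terms of the square root of the original one. He left three questions open: how much reduction a given accuracy allows, whether a near-optimal coarsening can be found in polynomial time, and whether the spectral condition implies stronger cut guarantees.

**Working with cuts directly.** The square root cannot be removed under the spectral condition, even when the eigenvectors are preserved exactly (Proposition 3.9). I therefore ask for a property of the cuts themselves. Each cut should be movable onto the boundaries of the contraction sets, with both its new weight and the displaced mass bounded in proportion to its old weight. The deformation theorem of Federer and Fleming (1960) gives such a guarantee for Euclidean space and a cubical grid. This paper gives one for every weighted graph.

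**Implications.** The results address the cut versions of the first two questions.

- *Achievable reduction.* With $2k$ contraction sets, one retains every set whose conductance is well below $\phi_k/\log k$, increasing its cut by a factor $O(\log k)$ (Theorem 3.2). With fewer than $k$ sets, no graph admits such a guarantee beyond $\phi_k$ (Proposition 3.7). The logarithmic gap is necessary in the worst case (Proposition 3.8).
- *Conductance.* The dependence of coarse conductance on original conductance becomes linear, with no spectral or gap assumption (Theorem 3.4).
- *Terminal cuts.* One minor of linear size, with its natural weights, is a cut sparsifier of logarithmic quality (Theorem 3.6).
- *Computation.* Theorem 3.2 can be made algorithmic at the price of a factor $O(\log N)$. The running time is polynomial, not nearly linear.

**Relation to earlier work.** The closest precedent is the hierarchical decomposition of Räcke (2002); see also Räcke and Shah (2014). Keeping only its clusters of conductance below $\phi_k$ gives an inequality of the same form as mine. The losses are then polylogarithmic in $N$, and the resulting parts need not be connected. Oveis Gharan and Trevisan (2014) partition any graph into fewer than $k$ induced expanders, with losses polynomial in $k$.

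When terminals are prescribed, guarantees independent of $N$ go back to Moitra (2009) and Leighton and Moitra (2010). Their quality, $O(\log k/\log\log k)$, is slightly better than mine, but their sparsifiers are averages of many contractions. Englert et al. (2014) obtain averages of minors. Single contractions of constant quality are known with size doubly exponential in $k$ (Hagerup et al., 1998) or dependent on the terminal capacities (Chuzhoy, 2012). Single reweighted minors are known for distances (Kamma et al., 2015) and for electrical energies (Li and Schild, 2018). I know of no earlier result giving one contraction minor of size $O(k)$ and quality $O(\log k)$ for cuts with arbitrary capacities.

## 2 Graph coarsening and cuts

Throughout, $G=(V,E,w)$ is a connected undirected graph with $N$ vertices, positive edge weights, and positive vertex masses $\mu$. For disjoint sets, $w(A,B)$ is the weight of the edges between them, and $\operatorname{cut}(S)=w(S,V\setminus S)$. For $2\le k\le N$, define

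$$\phi_k=\phi_k(G)=\min_{S_1,\dots,S_k}\ \max_i\frac{\operatorname{cut}(S_i)}{\mu(S_i)},$$

where the minimum ranges over disjoint nonempty sets. When $\mu$ is the weighted degree, this is the usual *$k$-conductance*. I use that name for any $\mu$. All implied constants are absolute.

A *coarsening* is a partition of $V$ into connected *contraction sets*. The coarse graph $G_c$ has one vertex for each set, and its edge weights and masses are obtained by summation. A union of contraction sets is called a *coarse set*.

**Property 2.1.** *A coarse set has the same cut and mass in $G$ as in $G_c$. Hence $\phi_j(G)\le\phi_j(G_c)$ whenever $G_c$ has at least $j$ vertices.*

The edge weights are those of the Laplacian consistent coarsening of Loukas (2018). The masses differ from his, as he recomputes degrees after deleting the contracted edges. Inherited masses are needed for results independent of $N$. With recomputed degrees, a path contracted to $n$ vertices has conductance $\Omega(1/n)$ however long it was.

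## 3 Restricted cut approximation

### 3.1 Definition and main result

**Definition 3.1 (Restricted cut approximation).** *Let $\alpha,\phi>0$. A coarsening is an $(\alpha,\phi)$-approximation if every $S\subseteq V$ can be rounded to a coarse set $\tilde S$ with*

$$\operatorname{cut}(\tilde S)+\phi\,\mu(S\triangle\tilde S)\le\alpha\operatorname{cut}(S).\tag{1}$$

*It is consistent if the map $S\mapsto\tilde S$ preserves inclusion and disjointness.*

I call $\phi/\alpha$ the *resolution*. If $\operatorname{cut}(S)/\mu(S)$ is at most $\eta$ times the resolution, then rounding displaces mass at most $\eta\,\mu(S)$.

**Theorem 3.2 (Cut approximation).** *For every $2\le k\le N$ and $0<\gamma\le1$, there is a consistent $(\alpha,\phi_k)$-approximation with at most $(1+\gamma)(k-1)$ vertices and*

$$\alpha=O(\gamma^{-1}\log k).$$

*For rational inputs, one with the same size bound and $\alpha=O(\gamma^{-1}\log k\log N)$ can be found in randomized polynomial time, with high probability.*

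Any refinement of this coarsening also satisfies (1). The guarantee thus holds at every level of any multi-level scheme that ends in $G_c$.

### 3.2 Implications for graph partitioning

**Corollary 3.3.** *A consistent $(\alpha,\phi)$-approximation satisfies $\phi_j(G_c)\le2\alpha\,\phi_j(G)$ for every $j$ with $2\alpha\,\phi_j(G)\le\phi$.*

*Proof.* Round $j$ optimal sets. They remain disjoint, each keeps at least half its mass, and each cut grows by a factor of at most $\alpha$. ∎

Running the construction twice removes the condition on $\phi_j$.

**Theorem 3.4 (Conductance approximation).** *For every $2\le k\le N$, there exists a consistent $(O(\log k),\phi_k)$-approximation with at most $4k$ vertices such that*

$$\phi_j(G)\le\phi_j(G_c)\le O(\log k)\,\phi_j(G)\qquad\text{for all }2\le j\le k.$$

Inequality (1) also extends from sets to signals. Write $\operatorname{TV}(x)=\sum_{uv\in E}w_{uv}|x(u)-x(v)|$.

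**Corollary 3.5.** *Given a consistent $(\alpha,\phi)$-approximation, every $x\in\mathbb R^V$ has a counterpart $\tilde x$, constant on contraction sets, with*

$$\operatorname{TV}(\tilde x)+\phi\sum_v\mu(v)|x(v)-\tilde x(v)|\le\alpha\operatorname{TV}(x).$$

*Proof.* The roundings of the sets $\{x>t\}$ are nested, and (1) forces $\emptyset$ and $V$ to be fixed. They are therefore the level sets of a signal $\tilde x$. Integrate (1) over $t$. ∎

### 3.3 Implications for terminal cuts

Suppose that $k\ge2$ vertices are marked as terminals. A coarsening has *quality* $\alpha$ if it keeps the terminals in distinct contraction sets and, for every bipartition of the terminals, increases the minimum separating cut by a factor of at most $\alpha$.

**Theorem 3.6 (Contraction minors).** *For $0<\gamma\le1$, there is a coarsening with at most $(1+\gamma)k$ vertices and quality $O(\gamma^{-1}\log k)$. For rational inputs, quality $O(\gamma^{-1}(\log k\cdot\log\log 3k)^2)$ is attainable at the same size in randomized polynomial time, with high probability.*

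Since $G_c$ is a minor of $G$, it stays in any minor-closed class containing $G$. The $O(\log k)$ flow–cut gap (Linial et al., 1995) gives a consequence for flows. Any multicommodity demand between terminals that is feasible in the first coarsening can be routed in $G$ with congestion $O(\gamma^{-1}\log^2k)$.

### 3.4 Some limits of cut approximation

The benchmark $\phi_k$ is the right one for every graph.

**Proposition 3.7.** *An $(\alpha,\phi)$-approximation with fewer than $k$ vertices has resolution $\phi/\alpha\le\phi_k$.*

Theorem 3.2 thus comes within $O(\gamma^{-1}\log k)$ of the best resolution attainable with $k-1$ vertices, using $1+\gamma$ times as many. Neither relaxation can be dropped.

**Proposition 3.8.**

1. *For all $k\ge2$ and $n\ge1$, there is a graph on which every $(\alpha,\phi_k)$-approximation with at most $n$ vertices has $\alpha\ge\frac15\log_2k$.*
2. *For all $k\ge3$, there is a graph on which every $(\alpha,\phi_k)$-approximation with at most $k-1$ vertices has $\alpha\ge k-2$.*
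3. *For all $d\ge25$ and $n\ge2^d$, there is a graph with $k=2^d$ terminals on which no coarsening with at most $n$ vertices has quality below $\sqrt{\log_2k}/160$.*

Part 1 comes from the displacement term of (1). For the increase in terminal cuts alone, a gap remains between $\sqrt{\log k}$ and $\log k$.

Finally, eigenvectors do not suffice for a linear guarantee. The example adapts the ladder-like graphs of Guattery and Miller (1998).

**Proposition 3.9.** *Let $\mu$ be the weighted degree and $L$ the Laplacian. For every $k\ge2$, there are graphs with arbitrarily small $\phi_2(G)$, each with a coarsening into pairs, such that the first $k$ eigenvectors of $Lx=\lambda\operatorname{diag}(\mu)x$ are constant on every pair, yet $\phi_2(G_c)\ge\frac15\sqrt{\phi_2(G)}$.*

## 4 Graph coarsening by growing cores

The construction first finds fewer than $k$ *cores* that are safe to contract. It then absorbs the other vertices one connected *piece* at a time. Each piece either joins an adjacent contraction set or opens a new one, and a determinant bounds the number of openings.

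### 4.1 Minimal deficient sets

Cores and pieces come from a single extremal argument. Fix $W\subseteq V$, a nonnegative measure $m$ on $W$, and a set function $\Psi\ge0$ that is superadditive on disjoint sets. Call $A\subseteq W$ *deficient* if

$$g(A):=w(A,W\setminus A)+\Psi(A)-m(A)<0.$$

For a split $A=T\sqcup T'$, put $\Delta=\Psi(A)-\Psi(T)-\Psi(T')\ge0$.

**Lemma 4.1.** *An inclusion-minimal deficient set $A$ is connected, and every split of it satisfies*

$$\text{(a)}\quad w(T,W\setminus A)\le w(T,T')+m(T),\qquad\qquad\text{(b)}\quad\Delta\le2w(T,T').$$

*Proof.* Expanding $g$, and using that $\Psi$ is monotone, gives

$$\begin{aligned}g(T')-g(A)&\le w(T,T')+m(T)-w(T,W\setminus A),\\ g(T)+g(T')-g(A)&=2w(T,T')-\Delta.\end{aligned}\tag{2}$$

If both parts are nonempty, both left sides are positive by minimality. This proves (a), (b) and $w(T,T')>0$. If a part is empty, (a) and (b) follow from $\Psi(\emptyset)=0$ and $g(A)<0$. ∎

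### 4.2 Selecting cores

A *$(\phi,\kappa)$-core system* consists of $q\ge1$ disjoint nonempty connected sets $A_1,\dots,A_q$, with remainder $R=V\setminus\bigcup_iA_i$, such that:

- **(C1)** $\phi\,\mu(Z)\le2\operatorname{cut}(Z)$ for all $Z\subseteq R$.
- **(C2)** $w(T,V\setminus A_i)\le w(T,A_i\setminus T)+2\phi\,\mu(T)$ for all $T\subseteq A_i$.
- **(C3)** $\phi\sum_i\min\{\mu(A_i\cap S),\mu(A_i\setminus S)\}\le\kappa\operatorname{cut}(S)$ for all $S\subseteq V$.

**Proposition 4.2.** *There is a $(\phi_k,10\ln k)$-core system with $q\le k-1$.*

Cores play the role of the backbones of Oveis Gharan and Trevisan (2014), and of the boundary-linked clusters of Räcke (2002) and Goranci et al. (2021). The usual potential for such clusters is the logarithm of their size. I use instead the logarithm of the number of disjoint sparse sets they contain, which removes the dependence on $N$.

### 4.3 Selecting pieces

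Suppose that connected sets $C_1,\dots,C_n$ have been grown, and let $W$ be the set of vertices still free. For $P\subseteq W$, put $b_i(P)=w(P,C_i)$ and $b(P)=\sum_ib_i(P)$. Define two quadratic forms and an entropy:

$$H_{P,j}(y)=\sum_{i\le n}b_i(P)(y_i-y_j)^2,\qquad K_P(y)=\min_{t\in\mathbb R}\sum_{i\le n}b_i(P)(y_i-t)^2,$$

$$\operatorname{Ent}(P)=\sum_{i\le n}b_i(P)\ln\frac{b(P)}{b_i(P)}.$$

The form $H_{P,j}$ is the Laplacian of the coarse edges created by placing $P$ in $C_j$. The case $j=n+1$ corresponds to opening a new set. If $b(P)>0$, the variance identity gives

$$\sum_{j\le n}\frac{b_j(P)}{b(P)}H_{P,j}=2K_P.\tag{3}$$

**Lemma 4.3.** *For any nonnegative measures $b_1,\dots,b_n$, the function $\operatorname{Ent}$ is superadditive and $0\le\operatorname{Ent}(P)\le b(P)\ln n$. Moreover, for $T\subseteq P$ and $y\in\{0,1\}^n$,*

$$K_P(y)\le\tfrac12\big(\operatorname{Ent}(P)-\operatorname{Ent}(T)-\operatorname{Ent}(P\setminus T)\big)+r_P(T,y),$$

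*where $r_P(T,y)=\sum_{u\in P}\sum_ib_i(u)\,|1_T(u)-y_i|$.*

Let $q$ be the initial number of sets, and fix

$$\Lambda=\lceil\ln3q\rceil,\qquad\epsilon=\frac1{40\rho},\qquad\beta=\lceil50/\gamma\rceil.$$

The existence results use $\rho=1$. In Appendix B, $\rho\ge1$ is the approximation ratio of a sparsest cut routine.

A *piece* is a connected set $P\subseteq W$ with $b(P)>0$ such that, for all $T\subseteq P$ and $y\in\{0,1\}^n$:

- **(P1)** $w(T,W\setminus P)\le w(T,P\setminus T)+\epsilon\,b(T)$.
- **(P2)** $K_P(y)\le\rho\big[(\Lambda/\epsilon)\,w(T,P\setminus T)+r_P(T,y)\big]$.

Condition (P2) makes $P$ cheap to contract. Condition (P1) ensures that only an $\epsilon$ fraction of earlier rounding errors is passed on, so errors do not compound.

**Lemma 4.4.** *If $W\ne\emptyset$ and $n\le2q$, a piece exists.*

*Proof.* Take $m=\epsilon b$ and $\Psi=(\epsilon/\Lambda)\operatorname{Ent}$. As $G$ is connected, $b(W)>0$. Since $\ln n<\Lambda$, the set $W$ is deficient. A minimal deficient set $P$ has $b(P)>0$. Lemma 4.1 gives connectivity and (P1), and its part (b) combined with Lemma 4.3 gives (P2). ∎

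### 4.4 The coarsening algorithm

All forms below are unchanged when a constant is added to $y$. I identify them with matrices by fixing $y_1=0$. Inverses, determinants and definiteness refer to those matrices.

> **Algorithm 1: Growing contraction sets**
>
> **Input:** disjoint nonempty connected seeds $A_1,\dots,A_q$ with $q\ge2$, a parameter $\gamma$, and a positive definite form $D$ in $y_1,\dots,y_q$.
>
> Set $C_i\leftarrow A_i$, $n\leftarrow q$ and $M\leftarrow\beta D$. While free vertices remain:
>
> 1. Choose a piece $P$ and compute $\tau=\operatorname{tr}(M^{-1}K_P)$.
> 2. If $\tau\le1/4$, **merge**. Choose $j$ with $b_j(P)>0$ and $\operatorname{tr}(M^{-1}H_{P,j})\le2\tau$. Set $M\leftarrow M+4K_P-H_{P,j}$ and add $P$ to $C_j$.
> 3. Otherwise, **open**. Set $M\leftarrow M+4H_{P,n+1}$, $C_{n+1}\leftarrow P$ and $n\leftarrow n+1$. If $n>(1+\gamma)q$, stop and report failure.

The index $j$ exists by (3), and all sets remain connected. The form $M$ is a barrier in the spirit of Batson et al. (2012) and its online variant by Cohen et al. (2016). Here its dimension grows during the run. Choosing $D$ by determinant maximization, as for John's ellipsoid, rules out failure.

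Let $R$ be the complement of the seeds. Call $X\subseteq V$ *aligned* if it contains or avoids each seed, and write $\operatorname{cut}_R(X)=w(X\cap R,R\setminus X)$.

**Proposition 4.5 (Extension).** *For any $q\ge1$ disjoint nonempty connected seeds and $0<\gamma\le1$, there is a coarsening with at most $(1+\gamma)q$ vertices that places the seeds in distinct contraction sets. It has a consistent rounding of aligned sets with $X\triangle\tilde X\subseteq R$ and*

$$\operatorname{cut}(\tilde X)\le O(\gamma^{-1})\big(\rho\operatorname{cut}(X)+\rho^2\Lambda\operatorname{cut}_R(X)\big).\tag{4}$$

The logarithm in (4) multiplies only edges inside $R$, which contracting the cores leaves untouched. The logarithmic losses of the two phases therefore add instead of multiplying.

## 5 Conclusions

Up to a logarithmic factor in resolution and a constant factor in size, the multi-way conductances of a graph determine how far it can be contracted while retaining its sparse cuts. Connected contraction sets and summed weights suffice.

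Several questions remain. I do not know whether the construction can run in nearly linear time, or whether one nested sequence of coarsenings can be near-optimal at every size. The best quality in Theorem 3.6, for constant $\gamma$, is only located between $\sqrt{\log k}$ and $\log k$.

## A Deferred proofs

### A.1 Proof of Proposition 4.2

Put $\phi=\phi_k$. Let $\nu(A)$ be the largest number of disjoint subsets $Z\subseteq A$ with $\operatorname{cut}(Z)<\phi\mu(Z)$. The function $\nu$ is monotone, superadditive and at most $k-1$. Use Lemma 4.1 with $W=V$, $m=\phi\mu$ and

$$\Psi(A)=\frac{\phi\,\mu(A)\ln(1+\nu(A))}{2\ln k}\le\frac{\phi\,\mu(A)}2.$$

This $\Psi$ is superadditive because $\nu$ is monotone.

As long as some deficient set avoids all chosen cores, choose a minimal such set as the next core. Since $V$ is deficient, $q\ge1$. Each core has $\operatorname{cut}(A_i)<\phi\mu(A_i)$, so $q\le k-1$. No subset of $R$ is deficient, which gives (C1). Lemma 4.1 gives connectivity and (C2).

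Consider any $A$ with $\nu(A)\ge1$ and a split labeled so that $\nu(T)\le\nu(T')$. Then $\nu(A)\ge\max\{1,2\nu(T)\}$, and so $1+\nu(A)\ge\frac32(1+\nu(T))$. Therefore

$$\Delta\ge\frac{\phi\,\mu(T)\ln(3/2)}{2\ln k}\ge\frac{\phi\min\{\mu(T),\mu(T')\}}{5\ln k}.\tag{5}$$

For a core, Lemma 4.1(b) yields $\phi\min\{\mu(T),\mu(T')\}\le10\ln k\cdot w(T,T')$. Summing over the splits of the cores induced by $S$ proves (C3). ∎

### A.2 Proof of Lemma 4.3

Assume $b(P)>0$, as otherwise all terms vanish. Draw a pair $(u,J)$ with $u\in P$, with probability $b_J(u)/b(P)$. Set $Y=y_J$ and $Y'=1_T(u)$.

The entropy of $J$ is $\operatorname{Ent}(P)/b(P)$ and lies in $[0,\ln n]$. Writing $I$ for mutual information,

$$\operatorname{Ent}(P)-\operatorname{Ent}(T)-\operatorname{Ent}(P\setminus T)=b(P)\,I(J;Y')\ge0.$$

Data processing and Pinsker's inequality give $I(J;Y')\ge I(Y;Y')\ge2\operatorname{Var}(\mathbb E[Y\mid Y'])$. Conditional expectation minimizes mean squared error, so

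$$\operatorname{Var}Y\le\operatorname{Var}(\mathbb E[Y\mid Y'])+\mathbb E(Y-Y')^2\le\tfrac12I(J;Y')+\Pr(Y\ne Y').$$

Multiplying by $b(P)$ gives the claim. ∎

### A.3 Proof of Proposition 4.5

If $q=1$, contract all of $V$, and round $X$ to $V$ or $\emptyset$ according to whether it contains the seed.

Let $q\ge2$, and consider Algorithm 1 when it stops, successfully or not. Quantities attached to a piece always refer to the moment it was chosen. Let $j(P)$ be the index of the set receiving $P$, and put $H=\sum_PH_{P,j(P)}$. For $j>q$, let $P_j$ be the piece that opened $C_j$.

**Lemma A.1.** *The form $M$ stays positive definite, and*

$$\det M\ge\beta^{q-1}\det D\prod_{j>q}8\,b(P_j).$$

*Proof.* At any step, $M_1=M+4K_P$ satisfies $M_1\succeq M$ and $\det M_1\ge(1+4\tau)\det M$.

In a merge, $\operatorname{tr}(M_1^{-1}H_{P,j})\le2\tau\le\frac12$. Hence $M_1-H_{P,j}$ is positive definite. Its determinant is at least $(1-2\tau)(1+4\tau)\det M\ge\det M$, using $\tau\le1/4$.

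In an opening, the new variable has diagonal entry $4b(P)$, and minimizing over it leaves the form $M_1$. The new matrix is thus positive definite, with determinant $4b(P)\det M_1\ge8b(P)\det M$. ∎

**Lemma A.2.** *For $j>q$, the diagonal entry $M_{jj}$ is at most $5\,b(P_j)$.*

*Proof.* Define

$$a=\sum_{P\text{ after }P_j}b_j(P),\qquad h=\sum_{P\text{ merged into }C_j}\big(b(P)-b_j(P)\big).$$

Evaluate each update at the $j$-th unit vector $e_j$. Opening $C_j$ contributes $4b(P_j)$, and each later opening contributes $4b_j(P)$. Each later merge adds $4K_P(e_j)\le4b_j(P)$ and subtracts $H_{P,j(P)}(e_j)\ge0$. The subtracted term equals $b(P)-b_j(P)$ when $j(P)=j$. So

$$M_{jj}\le4b(P_j)+4a-h.$$

Every edge counted by $a$ joins a piece placed in $C_j$ to a later piece. Applying (P1) with $T=P$ to the pieces of $C_j$,

$$a\le\epsilon\sum_{P\subseteq C_j}b(P)\le\epsilon\big(b(P_j)+a+h\big).$$

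As $\epsilon\le1/40$, this gives $4a\le b(P_j)+h$, and the claim follows. ∎

I now define the rounding. Given an aligned set $X$, let $y_i$ indicate whether $A_i\subseteq X$, for $i\le q$. For $j>q$, in increasing order, let $y_j\in\{0,1\}$ be given by

$$y_j=1\iff\sum_{i<j}b_i(P_j)\,y_i>\tfrac12b(P_j).$$

By induction on $j$, nested sets give ordered vectors, and disjoint sets give vectors with disjoint supports. Put

$$F(X)=\rho\big(2\operatorname{cut}(X)+(\Lambda/\epsilon)\operatorname{cut}_R(X)\big).$$

**Lemma A.3.** *For every aligned $X$ and its vector $y$,*

$$M(y)+\tfrac12H(y)\le\beta D(y)+10F(X).$$

*Proof.* For an opening piece, let $p_0$ and $p_1$ be the sums of $b_i(P)$ over $y_i=0$ and over $y_i=1$. The majority rule gives

$$H_{P,j(P)}(y)=\min\{p_0,p_1\}\le\frac{2p_0p_1}{p_0+p_1}=2K_P(y).$$

A merge adds $4K_P$ to $M+H$, and an opening adds $5H_{P,j(P)}$. Consequently,

$$M(y)+H(y)\le\beta D(y)+10\sum_PK_P(y).\tag{6}$$

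Write $x=1_X$, and $z(v)=y_i$ for $v\in C_i$. For each piece, set $c_P=w(P\cap X,P\setminus X)$ and

$$r_P=r_P(P\cap X,y)=\sum_{u\in P}\ \sum_{v\text{ earlier}}w_{uv}\,|x(u)-z(v)|.$$

Here the earlier vertices are those in seeds or in previous pieces. Let $r=\sum_Pr_P$. By (P2),

$$\sum_PK_P(y)\le\rho(\Lambda/\epsilon)\operatorname{cut}_R(X)+\rho\,r.\tag{7}$$

To bound $r$, use $|x(u)-z(v)|\le|x(u)-x(v)|+|x(v)-z(v)|$. The first terms contribute at most $\operatorname{cut}(X)-\sum_Pc_P$, since no edge is counted twice and none lies inside a piece.

The second term vanishes when $v$ is in a seed. Within a piece $P$, it is the indicator of $T_P=\{v\in P:x(v)\ne z(v)\}$. Since $z$ is constant on $P$, this set is either $P\cap X$ or $P\setminus X$. By (P1), the edges from $T_P$ to later pieces weigh at most $c_P+\epsilon b(T_P)$. Hence

$$r\le\operatorname{cut}(X)+\epsilon\sum_Pb(T_P).$$

The triangle inequality also gives

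$$b(T_P)=\sum_{u\in P}\ \sum_{v\text{ earlier}}w_{uv}\,|x(u)-z(u)|\le r_P+H_{P,j(P)}(y).$$

Thus $r\le\operatorname{cut}(X)+\epsilon r+\epsilon H(y)$, and so $r\le2\operatorname{cut}(X)+2\epsilon H(y)$. As $\rho\epsilon=1/40$, inequality (7) becomes $\sum_PK_P(y)\le F(X)+H(y)/20$. Substitute this into (6). ∎

It remains to choose $D$. Call a positive semidefinite form in $y_1,\dots,y_q$ *admissible* if $D(y)\le F(X)$ for every aligned $X$. This notion does not depend on the run.

**Lemma A.4.** *A failed run with a positive definite admissible $D$ yields an admissible $D'$ with $\det D'\ge1.3\det D$.*

*Proof.* The run made $s>\gamma q$ openings. Let $M'$ be the Schur complement obtained by minimizing $M$ over the variables $y_j$ with $j>q$. By Lemma A.3, $D'=M'/(\beta+10)$ is admissible. Hadamard's inequality for the eliminated block, with Lemmas A.1 and A.2, gives

$$\det M'\ge\frac{\det M}{\prod_{j>q}M_{jj}}\ge(8/5)^s\beta^{q-1}\det D.$$

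Finally, $(1+10/\beta)^{q-1}\le e^{\gamma q/5}\le e^{s/5}$. So $\det D'\ge\big(\tfrac85e^{-1/5}\big)^s\det D\ge1.3\det D$. ∎

The admissible forms make up a compact set, since $D_{ii}\le F(A_i)$. They include the positive definite form

$$D_0(y)=\frac{w_{\min}}q\sum_{i=2}^q(y_i-y_1)^2,$$

where $w_{\min}$ is the smallest edge weight. Choose an admissible $D$ of maximum determinant. By Lemma A.4, the run succeeds.

Set $\tilde X=\bigcup_{y_i=1}C_i$. This rounding is consistent and agrees with $X$ on the seeds. An edge cut by $\tilde X$ either joins two seeds, and is then cut by $X$, or is counted in $H(y)$. By Lemma A.3 and $M(y)\ge0$,

$$\operatorname{cut}(\tilde X)\le\operatorname{cut}(X)+2(\beta+10)F(X),$$

which is (4). ∎

### A.4 Proof of Theorems 3.2 and 3.6

I prove existence here. The algorithmic claims are proved in Appendix B.

Take a $(\phi,\kappa)$-core system with $\kappa\ge1$, and use its cores as seeds in Proposition 4.5. Given $S$, let $X$ consist of $S\cap R$ and of the cores having strictly more than half their mass in $S$. The map $S\mapsto X$ preserves inclusion and disjointness. Define $\tilde S=\tilde X$.

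The set $T_i=A_i\cap(S\triangle X)$ is the lighter side of the split of $A_i$ by $S$. So (C3) gives

$$\phi\,\mu(S\triangle X)\le\kappa\operatorname{cut}(S).$$

Passing from $S$ to $X$ removes all cut edges inside cores. Every newly cut edge joins some $T_i$ to $V\setminus A_i$. By (C2),

$$\operatorname{cut}(X)\le\operatorname{cut}(S)+\sum_i\big(w(T_i,V\setminus A_i)-w(T_i,A_i\setminus T_i)\big)\le(1+2\kappa)\operatorname{cut}(S).$$

Also $\operatorname{cut}_R(X)\le\operatorname{cut}(S)$. Since $X\triangle\tilde X\subseteq R$, (C1) gives

$$\phi\,\mu(X\triangle\tilde X)\le2\operatorname{cut}(X\triangle\tilde X)\le2\operatorname{cut}(X)+2\operatorname{cut}(\tilde X).$$

Together with (4), these bounds prove (1) with

$$\alpha=O\big(\gamma^{-1}(\rho\kappa+\rho^2\Lambda)\big).\tag{8}$$

Theorem 3.2 follows from Proposition 4.2 with $\rho=1$. For Theorem 3.6, use the terminals as singleton seeds and apply (4) to each minimum terminal cut. ∎

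### A.5 Proof of Theorem 3.4

Put $\phi=\phi_k$, attained by $S_1,\dots,S_k$. Theorem 3.2 gives a preliminary $(\alpha_0,\phi)$-approximation with fewer than $2k$ sets and $\alpha_0=O(\log k)$. Denote its rounding by $S\mapsto S^\circ$.

Define $\operatorname{Ent}$ using as measures $b_i$ the restrictions of $\mu$ to the preliminary sets. Apply Lemma 4.1 with $W=V$, $m=2\phi\mu$ and $\Psi=\phi\operatorname{Ent}/\ln2k$. Each $S_i$ is deficient, so it contains a minimal deficient set $B_i$. These sets are disjoint and connected, satisfy (C2), and have $\operatorname{cut}(B_i)<2\phi\mu(B_i)$.

Fix $S$ and $B=B_i$. Use Lemma 4.3 with $T=B\cap S$ and $y$ indicating $S^\circ$, followed by Lemma 4.1(b). This gives

$$\tfrac12\min\{\mu(B\cap S^\circ),\mu(B\setminus S^\circ)\}\le K_B(y)\le\frac{\ln2k}{\phi}\,w(B\cap S,B\setminus S)+\mu\big(B\cap(S\triangle S^\circ)\big).$$

Replacing $S^\circ$ by $S$ changes the minimum by at most $\mu(B\cap(S\triangle S^\circ))$. Summing over $i$ shows that the sets $B_i$ satisfy (C3) with constant $2\ln2k+3\alpha_0$.

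Now run the greedy selection of Section A.1 on the vertices outside $\bigcup_iB_i$, still measuring cuts in $G$. It adds at most $k-1$ cores and ensures (C1). The result is a $(\phi,O(\log k))$-core system with fewer than $2k$ cores. Section A.4, with $\gamma=\rho=1$, turns it into a consistent $(\alpha,\phi)$-approximation with at most $4k$ vertices and $\alpha=O(\log k)$.

Each $B_i$ is a seed, so $\operatorname{cut}_R(B_i)=0$. By (4), the disjoint coarse sets $\tilde B_i\supseteq B_i$ have cuts $O(\phi\mu(B_i))$. Hence $G_c$ has at least $k$ vertices and $\phi_k(G_c)=O(\phi)$.

If $2\alpha\phi_j(G)\le\phi$, apply Corollary 3.3. Otherwise $\phi_j(G_c)\le\phi_k(G_c)=O(\alpha\phi_j(G))$. The lower bound is Property 2.1. ∎

### A.6 Proof of Proposition 3.7

Suppose $\phi>\alpha\phi_k$, and let $S_1,\dots,S_k$ attain $\phi_k$. Then $\mu(S_i\triangle\tilde S_i)<\mu(S_i)$, that is, $\mu(\tilde S_i\setminus S_i)<\mu(\tilde S_i\cap S_i)$. So some contraction set has more than half its mass in $S_i$. These $k$ contraction sets are distinct, a contradiction. ∎

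### A.7 Proof of Proposition 3.8

I use the edge-isoperimetric inequality for the cube $\{0,1\}^d$: a nonempty set $S$ has at least $|S|\log_2(2^d/|S|)$ boundary edges.

*Part 1.* Take the cube with unit weights and masses, and $d\ge\max\{\log_2k,2\log_2n\}$. Among $k$ disjoint sets, one has size at most $2^d/k$, so $\phi_k\ge\log_2k$.

Given its contraction set, a uniform vertex has conditional entropy at least $d-\log_2n\ge d/2$ bits. By subadditivity, some coordinate has conditional entropy at least half a bit. By Fano's inequality, any guess of that coordinate from the contraction set errs with probability above $1/10$. The corresponding half-cube $S$ therefore has $\mu(S\triangle\tilde S)\ge2^d/10=\operatorname{cut}(S)/5$ for every coarse set $\tilde S$.

*Part 2.* Take a star with $k-1$ leaves and unit weights and masses, so $\phi_k=k-1$. Some leaf $v$ shares a contraction set with the center. The rounding of $\{v\}$ cannot equal $\{v\}$, so it displaces mass at least one. Then (1) gives $\alpha\ge k-1$, which implies the claim.

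*Part 3.* I replicate the cube example of Charikar et al. (2010). Take terminals $t_z$ for $z\in\{0,1\}^d$, and $2n$ copies of the unit-weight cube. Join vertex $z$ of every copy to $t_z$ with weight $\sqrt d$. The minimum cuts of the $d$ coordinate bipartitions total at most $nd2^d$. Those isolating a single terminal total at most $2n\sqrt d\,2^d$.

A connected set without terminals lies in one copy. So at least $n$ copies are covered by contraction sets that contain terminals. In such a copy, let $t_{f(z)}$ be the terminal contracted with $z$. There are two cases.

- At least half the points $z$ are at Hamming distance at least $d/4$ from $f(z)$. The terminal edges of this copy then contribute at least $d^{3/2}2^d/8$ to the coarse coordinate cuts.
- More than half are closer than $d/4$. A ball of that radius has at most $2^{0.82d}$ points. So the fibers of $f$ larger than $2^{0.9d}$ contain at most $2^{0.92d}\le2^d/4$ close points. At least $2^d/4$ points then lie in fibers of size at most $2^{0.9d}$. By isoperimetry, the copy contributes at least $d2^d/40$ to the coarse isolating cuts.

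One case holds for at least $n/2$ copies. The quality is accordingly at least $\sqrt d/16$ or at least $\sqrt d/160$. ∎

### A.8 Proof of Proposition 3.9

Let $Y$ consist of $k$ paths with $\ell\ge2$ unit edges each, joined at a common endpoint. Form $G$ from two copies of $Y$. Join the two copies of each vertex $v$ by an edge of weight $\delta\deg_Y(v)$, where $\delta=2/\ell^2$. The coarsening contracts these edges.

Each normalized Laplacian eigenvalue $\sigma$ of $Y$ gives an eigenvector of $G$ that is symmetric between the copies, with eigenvalue $\sigma/(1+\delta)$. It also gives an antisymmetric one, with eigenvalue $(\sigma+2\delta)/(1+\delta)$.

For each path of $Y$, take the function equal to the distance from the center on that path and zero elsewhere. It has energy $\ell$ and squared degree-weighted norm at least $\ell^3/3$. These $k$ functions are orthogonal in both forms, so $\sigma_k\le3/\ell^2<2\delta$. The first $k$ eigenvectors of $G$ are therefore symmetric.

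Separating the two copies shows that $\phi_2(G)\le2/\ell^2$. In $G_c$, one of any two disjoint sets avoids the center. Each path it meets contributes at least $2$ to its cut and at most $4\ell(1+\delta)\le6\ell$ to its mass. Hence $\phi_2(G_c)\ge1/(3\ell)\ge\frac15\sqrt{\phi_2(G)}$. ∎

## B Complexity analysis

I use a routine that, given capacities and product-form demands, returns a cut whose ratio of capacity to separated demand is within a factor $\rho$ of the minimum. In randomized polynomial time one can take:

- $\rho=O(\sqrt{\log p})$ on $p$ vertices (Arora et al., 2009; see Chang et al., 2025, for general demands);
- $\rho=O(\sqrt{\log p}\,\log\log3p)$ when the demands involve only $p$ vertices (Arora et al., 2008).

Repetition makes all calls succeed with high probability. I take $\rho$ to be an integer.

**Replacing minimality.** Keep a family of disjoint sets, initially one deficient set. Take any member $A$ and apply the first applicable rule.

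1. If $w(A,W\setminus A)\ge m(A)$, discard $A$.
2. If some $T\subseteq A$ violates Lemma 4.1(a), replace $A$ by $A\setminus T$. A minimum cut computation detects this.
3. If $A$ is disconnected, split it into two nonadjacent parts. If the relevant test below finds a split with $\Delta>2w(T,T')$, use that split. In both cases keep both parts.
4. Output $A$.

By (2), the family always contains a deficient set. Each of the first three rules decreases $\sum_A(2|A|-1)$, so a set is output within $2N$ steps. It is connected, satisfies (a), has $w(A,W\setminus A)<m(A)$, and has passed the test. The function $\Psi$ is never evaluated. A test without demands is passed automatically.

**Cores.** Fix a trial value $\phi\le\phi_k$, and define $\nu$ and $\Psi$ as in Section A.1 with this $\phi$. Find a set violating (C1) by a minimum cut computation. It is deficient, so the search above extracts a core from it. Repeat until (C1) holds.

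The test runs the routine on $G[A]$ with demands $\mu(u)\mu(v)/\mu(A)$. Since $A$ survived rule 1, $\nu(A)\ge1$. If the returned ratio is below $\phi/(10\ln k)$, then (5) gives $\Delta>2w(T,T')$. Otherwise every split satisfies

$$\phi\min\{\mu(T),\mu(T')\}\le20\rho\ln k\cdot w(T,T').$$

The outcome is a $(\phi,20\rho\ln k)$-core system with at most $k-1$ cores.

The unknown $\phi_k$ lies between $w_{\min}/\mu(V)$ and $\max_v\operatorname{cut}(\{v\})/\mu(v)$. Try all successive doublings of the lower bound in this range. Reject a value if a search empties its family or if $k$ cores are produced. Every accepted value gives a valid core system, and the largest is at least $\phi_k/2$.

**Pieces.** Start the search from the free set $W$, with $m$ and $\Psi$ as in Lemma 4.4. To test $P$, form a network on $P\sqcup\{1,\dots,n\}$. Edges inside $P$ have capacity $(\Lambda/\epsilon)w$, and $u\in P$ is joined to $i$ with capacity $b_i(u)$. The demand between $i$ and $j$ is $b_i(P)b_j(P)/b(P)$.

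A cut $(T,y)$ separates demand $K_P(y)$, and its capacity is the bracket in (P2). If the returned ratio is below one, Lemma 4.3 gives $\Delta>2w(T,P\setminus T)$. Otherwise (P2) holds.

**The reference form.** Start with $D_0$, and after each failure restart with the form $D'$ of Lemma A.4. Admissible forms have determinant at most $\prod_{i=2}^qF(A_i)$, so the number of restarts is polynomial in the input length. Each new form equals $(\beta D+Q)/(\beta+10)$, where $Q$ is a Schur complement of the sum of that run's updates. The entries of $Q$ have polynomial length regardless of $D$, so all numbers keep polynomial length.

**The resulting bounds.** With $\rho=O(\sqrt{\log N})$ and $\kappa=20\rho\ln k$, equation (8) gives $\alpha=O(\gamma^{-1}\log k\log N)$. Passing from $\phi\ge\phi_k/2$ to $\phi_k$ at most doubles $\alpha$, which completes Theorem 3.2.

Theorem 3.6 needs no cores, and its demands involve at most $2k$ vertices. Taking $\rho=O(\sqrt{\log k}\,\log\log3k)$ in (4) gives the stated quality. ∎
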